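# Necessary and sufficient parameter conditions for the strong convergence of a simultaneous cutter method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nimana and Artsawang introduced a simultaneous cutter method with dynamic weights, shrinking factors $\delta_k$ and relaxation parameters $\lambda_k$. We determine exactly which sequences $(\delta_k)\subset(0,1)$ and $(\lambda_k)\subset[0,2]$ make it converge strongly to the minimal norm solution for every finite family of demi-closed cutters with a common fixed point, every regular weight function and every initial point. There are three different criteria: one in finite dimension at least two, one in infinite dimension, and one for Lipschitz cutters in infinite dimension. The first two remain exact for subgradient projections of convex functions that are Lipschitz on bounded sets. For firmly nonexpansive operators we give a sufficient condition. When $\delta_k=k/(k+1)$ and $\lambda_k\in\{1,2\}$, it allows runs of $o(k^{1/3})$ reflections. In infinite dimension this order is sharp, even for projections onto four affine subspaces.

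*Key words and phrases:* cutter, minimal norm solution, Halpern iteration, dynamic weights, reflection, strong convergence.

## 1. Introduction

Let $T_1,\dots,T_m$ be cutters on a real Hilbert space $\mathcal H$ with $F:=\bigcap_i\operatorname{Fix}T_i\ne\emptyset$. We are concerned with the unique solution $x^*$ of the problem

$$\text{minimize }\tfrac12\|x\|^2\quad\text{subject to }x\in F.\tag{1.1}$$

Simultaneous methods for finding a point of $F$ go back to Cimmino [6], who averaged reflections; see [3] for their theory. In general they converge only weakly. Boţ, Csetnek and Meier [2] made the Krasnosel'skiĭ–Mann iteration strongly convergent by shrinking each iterate towards the origin. Nimana and Artsawang [12] combined the two ideas in the recurrence

$$y_k=\delta_kx_k,\qquad x_{k+1}=y_k+\lambda_k\Big(\sum_{i=1}^m\omega_i(y_k)T_iy_k-y_k\Big).\tag{1.2}$$

For demi-closed cutters and regular weights, they proved that $x_k\to x^*$ if $\varepsilon<\lambda_k<2-\varepsilon$ for some $\varepsilon>0$ and

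$$\delta_k\to1,\qquad\sum_k(1-\delta_k)=\infty.\tag{1.3}$$

The question of which parameters such an iteration really needs is an old one. If $m=1$, $2T_1-I$ is nonexpansive and $\lambda_k\equiv2$, then $(y_k)$ is Halpern's iteration. Halpern [7] showed that (1.3) is necessary, and Wittmann [17] that it suffices when $(\delta_k)$ has bounded variation. Suzuki [15] showed that it does not suffice alone. For a constant relaxation in $(0,2)$ it does suffice [5, 14]. This was extended to strongly nonexpansive and to relaxed quasi-nonexpansive operators; see [8, 11, 13]. Quantitative results are given in [1, 4]. These theorems either keep the relaxation away from $0$ and $2$ or use nonexpansiveness of the iterated operator, which fails for general cutters and is lost under dynamic weights. We know of no earlier characterization of the admissible pairs $(\delta_k),(\lambda_k)$ for (1.2).

Our main result, Theorem 3.2, is such a characterization. It assumes nothing about the sequences beyond $\delta_k\in(0,1)$ and $\lambda_k\in[0,2]$. The answer depends on the dimension and on the continuity of the operators.

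To illustrate, take $\delta_k=k/(k+1)$. Let $\lambda_k=1$ at indices $n_1<n_2<\cdots$ with gaps $\ell_i=n_{i+1}-n_i$, and use Cimmino's value $\lambda_k=2$ elsewhere. Convergence for all problems in a class, with all regular weights, is then decided as follows.

| Class of operators | Dimension | Convergence is guaranteed |
|---|---|---|
| demi-closed cutters | $\infty$ | iff $\ell_i\le2$ for all $i$ (for nondecreasing gaps) |
| Lipschitz demi-closed cutters | $\infty$ | iff $\ell_i=o(\log n_i)$ (for nondecreasing gaps) |
| firmly nonexpansive operators, or metric projections | $\infty$ | if $\ell_i=o(n_i^{1/3})$, but not for $n_i=\lfloor i^{3/2}\rfloor$ |
| demi-closed cutters | finite, $\ge2$ | iff $\ell_i=o(n_i)$ |

We start from the energy inequality of [12]. Under our conditions the residuals need not be small at every step, so we estimate the total shrinking that occurs while they are large. The counterexamples use pairs of over-relaxed steps to collect this shrinking and store it in new orthogonal directions. Escape through orthogonal directions is familiar from Hundal's example [9], and the use of long words in a few subspaces from the construction of Kopecká and Müller [10], which builds on work of Paszkiewicz.

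Section 2 contains the tools and Section 3 the characterization. Section 4 treats subgradient and metric projections. Section 5 proves the statements in the table.

## 2. Preliminaries

An operator $T:\mathcal H\to\mathcal H$ with a fixed point is a *cutter* if
$$\langle y-Ty,y-z\rangle\ge\|y-Ty\|^2\qquad(y\in\mathcal H,\ z\in\operatorname{Fix}T).$$
Its fixed point set is closed and convex. We call $T$ a *demi-closed cutter* if, in addition, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $Ty=y$.

Firmly nonexpansive operators with a fixed point, including metric projections, are demi-closed cutters. So is the subgradient projection
$$P_fy=y-\frac{\max\{f(y),0\}}{\|s(y)\|^2}\,s(y),\qquad s(y)\in\partial f(y),$$
with $P_fy=y$ if $s(y)=0$, whenever $f$ is convex, Lipschitz on bounded sets, and $\{f\le0\}\neq\emptyset$. Its fixed point set is $\{f\le0\}$; see [3, Section 4.2]. We consider subgradient projections only for such $f$, with an arbitrary selection $s$.

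For a weight function $w=(\omega_1,\dots,\omega_m)$ from $\mathcal H$ to the standard simplex, put
$$d(y)=\sum_i\omega_i(y)(y-T_iy),\qquad r(y)=\max_i\|y-T_iy\|.$$

**Definition 2.1** ([3, 12]). The function $w$ is *regular* if there is $\rho>0$ such that $\max_i\omega_i(y)\|y-T_iy\|^2\ge\rho\,r(y)^2$ for all $y$.

**Proposition 2.1.** *Let the $T_i$ be demi-closed cutters and let $w$ be regular. For $z\in F$ and $\lambda\in[0,2]$,*
$$\|y-\lambda d(y)-z\|^2\le\|y-z\|^2-\rho\lambda(2-\lambda)r(y)^2 .$$
*Moreover, $I-d$ is a demi-closed cutter with fixed point set $F$.*

*Proof.* Both assertions follow from
$$\langle d(y),y-z\rangle\ge\sum_i\omega_i(y)\|y-T_iy\|^2\ge\max\{\|d(y)\|^2,\rho\,r(y)^2\}.\qquad\square$$

**Definition 2.2.** Let $0\in\Omega\subset\mathcal H$. A map $D:\Omega\to\mathcal H$ is a *cutting field* if

(a) $\|u-2D(u)\|\le\|u\|$ on $\Omega$, or equivalently $\|D(u)\|^2\le\langle D(u),u\rangle$;

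(b) every bounded sequence in $\Omega$ along which $D$ tends to $0$ converges weakly to $0$.

If $\Omega=\mathcal H$, then $y\mapsto y-D(y-x^*)$ is a demi-closed cutter whose only fixed point is $x^*$.

**Proposition 2.2.** *A Lipschitz cutting field extends to a Lipschitz cutting field on $\mathcal H$.*

*Proof.* By the Kirszbraun–Valentine theorem [16], a Lipschitz map from a subset of $\mathcal H$ into $\mathcal H$ has a Lipschitz extension to $\mathcal H$. Let $R$ be such an extension of $I-2D$. Let $\tilde R(u)$ be the projection of $R(u)$ onto the ball with centre $0$ and radius $\|u\|-\operatorname{dist}(u,\Omega)$.

Then $\tilde D=(I-\tilde R)/2$ is Lipschitz, extends $D$ and satisfies (a). Also $2\|\tilde D(u)\|\ge\operatorname{dist}(u,\Omega)$. So if $(z_n)$ is bounded and $\tilde D(z_n)\to0$, there are $z_n'\in\Omega$ with $z_n-z_n'\to0$. Then $D(z_n')\to0$, and hence $z_n\rightharpoonup0$. □

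**Proposition 2.3.** *If $1<\lambda\le2$ and $\|v\|\le(\lambda-1)\|u\|$, then $d=(u-v)/\lambda$ satisfies $\|u-2d\|\le\|u\|$.*

*Proof.* We have $\lambda\|u-2d\|\le(2-\lambda)\|u\|+2\|v\|\le\lambda\|u\|$. □

## 3. Algorithm and its convergence

**Algorithm 1** ([12]).

*Initialization:* Take $(\delta_k)\subset(0,1)$, $(\lambda_k)\subset[0,2]$, a regular weight function $w$ and $x_1\in\mathcal H$.

*Iterative step:* Set $y_k=\delta_kx_k$ and $x_{k+1}=y_k-\lambda_kd(y_k)$.

The parameters $(\delta_k),(\lambda_k)$ are *admissible* for a class of demi-closed cutters if $x_k\to x^*$ for every finite family in the class with $F\neq\emptyset$, every regular $w$ and every $x_1$. Put
$$\alpha_k=1-\delta_k,\qquad\gamma_k=\lambda_k(2-\lambda_k).$$
For $S\subset\mathbb N$ write $\alpha(S)=\sum_{k\in S}\alpha_k$, and define $\gamma(S)$ and $\lambda(S)$ likewise. Intervals of indices consist of integers.

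A *sequence of windows* is a sequence of finite intervals $I_\nu$ with $\min I_\nu\to\infty$ and $\sup_\nu\alpha(I_\nu)<\infty$. A set $S$ is *thin* if $\alpha(S\cap I_\nu)\to0$ for every sequence of windows.

Let $k_1<k_2<\cdots$ be all the indices with $\lambda_k>1$; there may be finitely many or none. The $n$-th *bracket* is $J_n=(k_n,k_{n+1}]$. It indexes the shrinkings performed between two successive over-relaxed steps. For $\theta\in[0,1)$ define
$$A_n=\alpha(J_n),\qquad\Gamma_n=\gamma([k_n,k_{n+1}]),\qquad\bar\Gamma_n=\min\{1,\Gamma_n\},$$
$$G_n(\theta)=\Gamma_n+\sum_{j<n}\theta^{\,n-j}\bar\Gamma_j .$$

**Definition 3.1.** We consider the following conditions.

**(W)** $\sum_k\alpha_k=\infty$, and $\alpha(I_\nu)\to0$ for all finite intervals $I_\nu$ with $\min I_\nu\to\infty$ and $\sup_\nu\gamma(I_\nu)<\infty$.

**(R$_\theta$)** For every $M>0$, the union of the brackets $J_n$ with $G_n(\theta)\le MA_n$ is thin.

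Taking singletons in (W) gives $\alpha_k\to0$. Condition (R$_\theta$) becomes stronger as $\theta$ decreases, and $G_n(0)=\Gamma_n$.

**Lemma 3.1.** *Under (W), $A_n$ and $G_n(\theta)$ tend to $0$ along the indices $n$ with $G_n(\theta)\le MA_n$.*

*Proof.* Suppose that $A_n\ge\varepsilon$ for infinitely many such $n$. Cut each of these $J_n$ into intervals $I$ with $\varepsilon\le\alpha(I)\le2\varepsilon+1$. One of the pieces has $\gamma(I)\le M\alpha(I)\le M(2\varepsilon+1)$. This contradicts (W). □

**Remark 3.1.**

(i) All the conditions hold if $\sum\alpha_k=\infty$ and $\gamma_k/\alpha_k\to\infty$. This covers the assumptions of [12].

(ii) By Lemma 3.1, (W) implies (R$_0$) when $\limsup\lambda_k<2$. The three criteria below can therefore differ only when $\limsup\lambda_k=2$.

From now on write
$$a=-x^*,\quad v_k=x_k-x^*,\quad u_k=y_k-x^*,\quad p_k=\langle a,u_k\rangle,\quad d_k=d(y_k),\quad r_k=r(y_k).$$
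Algorithm 1 becomes
$$u_k=\delta_kv_k+\alpha_ka,\qquad v_{k+1}=u_k-\lambda_kd_k.\tag{3.1}$$
The letters $c,C$ denote positive constants independent of the running indices.

**Lemma 3.2.** *Let the $T_i$ be demi-closed cutters and let $B=\max\{1,\|v_1\|,\|a\|\}$.*

(i) *$\|u_k\|,\|v_k\|,r_k\le B$, and $\|u_{k+1}-u_k\|\le\lambda_kr_k+2B\alpha_{k+1}$.*

(ii) *$\sum_{k\in I}\gamma_kr_k^2\le\rho^{-1}B^2(1+2\alpha(I))$ for every finite interval $I$.*

(iii) *For every $\varepsilon>0$ there is $\eta>0$ such that $r_k<\eta$ implies $p_k<\varepsilon$.*

(iv) *If $\sum\alpha_k=\infty$ and $\{k:p_k\ge\varepsilon\}$ is thin for every $\varepsilon>0$, then $x_k\to x^*$.*

*Proof.* Proposition 2.1 and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ give
$$\|v_{k+1}\|^2+\rho\gamma_kr_k^2\le\|u_k\|^2\le\delta_k\|v_k\|^2+2\alpha_kp_k.\tag{3.2}$$
Part (i) follows from (3.1), the first inequality and $\|d_k\|\le r_k\le\|u_k\|$. Summing (3.2) gives (ii).

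If (iii) failed, demi-closedness would give a weak limit $z\in F$ of points $y_k$ with $\langle -x^*,z-x^*\rangle\ge\varepsilon$. This contradicts the minimality of $\|x^*\|$.

For (iv), fix $t>0$. For large $n$, let $I_n$ be the shortest interval ending at $n$ with $\alpha(I_n)\ge t$. These intervals form a sequence of windows, and (3.2) gives
$$\|v_{n+1}\|^2\le e^{-t}B^2+2\varepsilon+2B^2\alpha(\{k\in I_n:p_k\ge\varepsilon\}).$$
Let $n\to\infty$, then $t\to\infty$ and $\varepsilon\to0$. □

The next lemma shows that only complete brackets with large residuals can prevent convergence.

**Lemma 3.3.** *Assume (W). For every $\varepsilon>0$ there is $\eta>0$ with the following property. Given a sequence of windows $I_\nu$, let $S_\nu$ be the set of $n$ such that $[k_n,k_{n+1}]\subset I_\nu$ and $r_k\ge\eta$ throughout $[k_n,k_{n+1}]$. Then*
$$\alpha(\{k\in I_\nu:p_k\ge3\varepsilon\})\le\sum_{n\in S_\nu}A_n+o(1).$$

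*Proof.* Take $\eta\le\varepsilon/(4B)$ as in Lemma 3.2(iii). We have
$$|p_{k+1}-p_k|\le B\lambda_kr_k+2B^2\alpha_{k+1}.\tag{3.3}$$
Thus, for large $k$, the inequality $r_k<\eta$ implies both $p_k<\varepsilon$ and $p_{k+1}<2\varepsilon$.

Split $\{k\in I_\nu:r_k\ge\eta\}$ into maximal intervals $Q$. By Lemma 3.2(ii), $\sum_Q\gamma(Q)\le C$. Hence $\max_Q\alpha(Q)\to0$ by (W). Discard the first $Q$, the last $Q$, and those with $\gamma(Q)\ge\varepsilon/(2B^2)$. Their number is bounded, so their total $\alpha$-mass is $o(1)$.

Let $Q=[l,l']$ be a remaining interval, and let $k\in Q$ satisfy $p_k\ge3\varepsilon$. For large $\nu$ we have $p_l<2\varepsilon$ and $p_{l'+1}<\varepsilon$.

A step with $\lambda_j\le1$ has $\lambda_j\le\gamma_j$. So the terms $B\lambda_jr_j$ in (3.3), summed over such steps in $Q$, total less than $\varepsilon/2$. The terms $2B^2\alpha_{j+1}$, $j\in Q$, total $o(1)$. Therefore each of $[l,k)$ and $[k,l']$ contains an index with $\lambda_j>1$. It follows that $k\in J_n$ for some $n\in S_\nu$. □

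**Theorem 3.1.** *Let the $T_i$ be demi-closed cutters and assume (W). Algorithm 1 converges strongly to $x^*$ in each of the following cases:*

(a) *$\mathcal H$ is finite-dimensional;*

(b) *(R$_0$) holds;*

(c) *the $T_i$ are Lipschitz and (R$_\theta$) holds for every $\theta\in(0,1)$.*

*Proof.* We verify the hypothesis of Lemma 3.2(iv).

(a) Take $t$ and $I_n$ as in the proof of that lemma. By (W), $\gamma(I_n)\to\infty$. Lemma 3.2(ii) then gives $j_n\in I_n$ with $r_{j_n}\to0$. Compactness and demi-closedness imply $\operatorname{dist}(y_{j_n},F)\to0$. By Proposition 2.1,
$$\operatorname{dist}(y_{k+1},F)\le\operatorname{dist}(y_k,F)+2B\alpha_{k+1}.$$
Hence $\limsup\operatorname{dist}(y_n,F)\le2Bt$ for every $t>0$. Since $p_n\le\|a\|\operatorname{dist}(y_n,F)$, each set $\{k:p_k\ge\varepsilon\}$ is finite.

For (b) and (c), take $S_\nu$ from Lemma 3.3. It suffices to prove
$$\sum_{n\in S_\nu}G_n(\theta)\le C\tag{3.4}$$
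for a value of $\theta$ at which (R$_\theta$) holds. Indeed, we then have $\limsup_\nu\sum_{n\in S_\nu}A_n\le C/M$ for every $M$.

(b) Each index lies in at most two intervals $[k_n,k_{n+1}]$. Thus Lemma 3.2(ii) gives (3.4) with $\theta=0$.

(c) Let $L$ be a Lipschitz constant of $r$, and put $\theta=e^{-12L}/2$. Lemma 3.2(i) yields
$$r_k\le e^{L\lambda([l,k))}\big(r_l+2BL\,\alpha((l,k])\big)\qquad(l\le k).\tag{3.5}$$
The sum of $\Gamma_n$ over $S_\nu$ is bounded as in (b). It remains to bound the sum of $\theta^{n-j}\bar\Gamma_j$ over $n\in S_\nu$ and $j<n$.

The pairs with $k_j<\min I_\nu$ contribute at most $\sum_{t\ge1}t\theta^t\le2$. Call one of the other pairs *linked* if $\Gamma_i\le1$ for all $j<i<n$. Suppose that some $n$ has an unlinked pair, and let $j'<n$ be the last index with $\Gamma_{j'}>1$. The unlinked pairs of this $n$ contribute at most $\sum_{j<j'}\theta^{n-j}\le\theta^{n-j'}$, which is the contribution of the linked pair $(j',n)$. So it suffices to consider linked pairs.

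If $\Gamma_j\le1$, put $K_j=[k_j,k_{j+1}]$. Otherwise let $K_j$ be the shortest final segment of this interval with $\gamma(K_j)\ge1$. Then $\bar\Gamma_j\le\gamma(K_j)\le2$ and $\lambda(K_j)\le6$. Put $\Delta_j=\sum_{l\in K_j}\gamma_lr_l^2$.

For a linked pair, apply (3.5) with $k=k_n$ and with $l\in K_j$ minimizing $r_l$. We have $r_{k_n}\ge\eta$ and $\lambda([l,k_n))\le6(n-j)$. Square the inequality, multiply by $\bar\Gamma_j$, and use the boundedness of $\alpha(I_\nu)$. This gives
$$\theta^{n-j}\bar\Gamma_j\le C\,2^{\,j-n}\big(\Delta_j+A_j+\dots+A_{n-1}\big).$$
The sum over linked pairs is therefore at most $C\big(\sum_{l\in I_\nu}\gamma_lr_l^2+\alpha(I_\nu)\big)$, which is bounded. □

We can now prove the main result.

**Theorem 3.2.** *Let $(\delta_k)\subset(0,1)$ and $(\lambda_k)\subset[0,2]$.*

(a) *If $2\le\dim\mathcal H<\infty$, the parameters are admissible for demi-closed cutters if and only if (W) holds.*

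(b) *If $\dim\mathcal H=\infty$, they are admissible for demi-closed cutters if and only if (W) and (R$_0$) hold.*

(c) *If $\dim\mathcal H=\infty$, they are admissible for Lipschitz demi-closed cutters if and only if (W) holds and (R$_\theta$) holds for every $\theta\in(0,1)$.*

*In (a) and (b), the conditions are necessary already for $m=1$.*

*Proof.* Sufficiency is Theorem 3.1. The last assertion follows from the others by replacing the family with the single cutter $I-d$ of Proposition 2.1.

If $\sum\alpha_k<\infty$, take $T_1=I$ and $x_1\ne0$. Then $x_k\to x_1\prod_k\delta_k\ne0=x^*$. So assume $\sum\alpha_k=\infty$. In the examples below, $a$ is a unit vector and $x^*=-a$. All data are described in the variable $u=y-x^*$.

**Case 1: (W) fails.** Take a unit vector $e\perp a$ and put
$$z_\pm=(a\pm e)/\sqrt2,\qquad T_\pm u=\tfrac12(u+\|u\|z_\pm).$$
These operators are firmly nonexpansive, and their only common fixed point is $u=0$. Give weight one to an operator with the largest residual, and start at $v_1=0$.

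The iterates stay in the convex cone generated by $z_\pm$. There $\langle d_k,u_k\rangle=\|d_k\|^2\le\|u_k\|^2/2$ and $\langle a,v_k\rangle\ge\|v_k\|/\sqrt2$. Hence
$$\|v_{k+1}\|\ge e^{-\gamma_k/2}\big(\delta_k\|v_k\|+\alpha_k/\sqrt2\big).$$
For every interval $I$ ending at $n$, it follows that
$$\|v_{n+1}\|\ge e^{-\gamma(I)/2}\big(1-e^{-\alpha(I)}\big)/\sqrt2 .$$
Thus $v_k\not\to0$.

**Selection of brackets.** Suppose now that (W) holds and (R$_\theta$) fails. Take $M$ and windows $I_\nu$ witnessing the failure. By Lemma 3.1, the at most two brackets that cross the ends of a window can be discarded. Keep only the even or only the odd brackets, whichever have more mass, and pass to a subsequence.

We obtain $\mu>0$, disjoint increasing windows on which $\alpha_k\le1/2$, and sets $S_\nu$ of *selected* brackets such that
$$[k_n,k_{n+1}]\subset I_\nu,\quad G_n(\theta)\le\min\{\tfrac12,MA_n\}\quad(n\in S_\nu),\qquad\sum_{n\in S_\nu}A_n\ge\mu.\tag{3.6}$$
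The closed intervals $[k_n,k_{n+1}]$ of the selected brackets are pairwise disjoint. At their endpoints,
$$\lambda_k/2\ge\lambda_k-1=\sqrt{1-\gamma_k}\ge e^{-\gamma_k}.$$
At their interior indices, $1-\lambda_k/2\ge e^{-\gamma_k}$. On the windows, $\delta_k\ge e^{-2\alpha_k}$.

**Case 2: (W) holds and (R$_0$) fails.** List the selected brackets in order as $(b_i,c_i]$, $i\ge1$, and put $c_0=0$. Take orthonormal vectors $a,g,e_0,e_1,\dots$ and $v_1=e_0+e_1$. We first define a trajectory by (3.1), and then operators that generate it.

Put $s_i=\langle u_{b_i},e_i\rangle$, and call $i$ *active* if $p_{b_i}<2s_i$. Set
$$d_k=\begin{cases}\frac12p_k(a-e_{i+1}),&k=c_i,\\[2pt] \lambda_k^{-1}\big(s_ie_i-\max\{0,(\lambda_k-1)s_i-p_k\}\,a\big),&k=b_i,\ i\text{ active},\\[2pt] \frac14p_ka,&\text{otherwise.}\end{cases}$$
All coordinates stay nonnegative, and $p_k>0$. The $e_0$-coordinate decreases strictly, so the points $u_k$ are distinct.

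Whether or not $i$ is active, the $a$-coordinate after step $b_i$ is at least $(\lambda_{b_i}-1)s_i$. If $(b_i,c_i]=J_n$, the $e_{i+1}$-coordinate after step $c_i$ is therefore at least
$$e^{-\Gamma_n-2A_n}(s_i+A_n).$$
Until index $b_{i+1}$, this coordinate is only multiplied by the factors $\delta_k$. By (3.6), after the last selected bracket of $I_\nu$ the norm is at least $\mu e^{-(M+2)\alpha(I_\nu)}$. Hence $v_k\not\to0$.

We realize this trajectory with three subgradient projections. Let
$$f_1(u)=\langle u,a\rangle^4,\qquad f_2(u)=\langle u,a\rangle+\sup_{j\ge1}\big(-\langle u,e_j\rangle\big).$$
Then $u_k-P_{f_1}u_k=p_ka/4$. Also $f_2(u_k)=p_k$, and $a-e_j\in\partial f_2(u_k)$ whenever $\langle u_k,e_j\rangle=0$. Select such a subgradient, with $j=i+1$ when $k=c_i$. The residual of $P_{f_2}$ at $u_k$ has norm $p_k/\sqrt2$, and it equals $d_k$ when $k=c_i$.

For active $i$, define the affine functions
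$$\varphi_i(u)=\langle d_{b_i},u-u_{b_i}+d_{b_i}\rangle,\qquad\psi_i(u)=M_i(\langle u,e_i\rangle-s_i)+M_i'\langle u,g\rangle .$$
We have $\|d_{b_i}\|^2\le\langle d_{b_i},u_{b_i}\rangle$. This is clear if $d_{b_i}\perp a$; otherwise it follows from Proposition 2.3 in the plane spanned by $a,e_i$. Thus $\varphi_i(u)\le\langle d_{b_i},u\rangle$.

The $e_i$-coordinate of $u_k$ vanishes outside $(c_{i-1},b_i]$ and decreases strictly on this interval. Hence, for $M_i>0$, both functions are nonpositive at $0$ and at every $u_k$ with $k\notin(c_{i-1},b_i]$. Choose first $M_i$ and then $M_i'$ so large that
$$\max\{0,\varphi_i(u_k)\}<\psi_i(u_k)\le M_i'p_k\qquad(c_{i-1}<k<b_i).$$
Choose $\varepsilon_i>0$ so that $\varepsilon_i\varphi_i$ and $\varepsilon_i\psi_i$ are $1$-Lipschitz. Let $f_3$ be the supremum of $0$ and all these functions. It is convex and $1$-Lipschitz, with $f_3(0)=0$.

At trajectory points, select the gradient of a maximizing affine function. The residual of $P_{f_3}$ is then $d_{b_i}$ at $u_{b_i}$ for active $i$, and has norm at most $p_k$ at every other $u_k$.

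The feasible set contains $u=0$ and lies in $a^\perp$, so the minimal norm solution is $-a$. At $u_k$, give weight one to the operator that produces $d_k$. Elsewhere, give weight one to an operator with the largest residual. Since $\|d_k\|\ge p_k/4$, these weights are regular with $\rho=1/16$.

**Case 3: (W) holds and (R$_\theta$) fails for some $\theta\in(0,1)$.** A Lipschitz operator cannot switch abruptly from a small residual to a large one. We therefore add a coordinate that grows geometrically before each switch.

*Step 1: the trajectory.* Define
$$q_1=\alpha_1,\qquad q_{k+1}=\delta_{k+1}(1-\lambda_k/2)q_k+\alpha_{k+1}.$$
Theorem 3.1(a), applied to $u\mapsto u/2$ on $\mathbb R$, gives $q_k\to0$. After passing to a subsequence of windows, we may assume that
$$q_l\le\alpha_j/2\qquad(j\in I_{\nu'},\ l\in I_\nu,\ \nu'<\nu).\tag{3.7}$$

Put $K=2/\theta$, and define $\tau_*>0$ by $K(K+1)\tau_*^2=3/16$. For $0\le\tau\le\tau_*$, let $\xi(\tau)\in[0,1/4]$ solve $\xi(1-\xi)=K(K+1)\tau^2$. This function is smooth, and $\xi(\tau)\le C\tau$.

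Take orthonormal vectors $a,e_0,e_0',e_1,e_1',\dots$. For
$$u=pa+h,\qquad h=\sigma(e_i+\tau e_i'),\qquad p\ge0,\ \sigma>0,\ 0<\tau\le\tau_*,$$
put
$$D(u)=\tfrac12pa+D'(h),\qquad D'(h)=\sigma\big(\xi(\tau)e_i-K\tau e_i'\big).$$
Then $\langle D'(h),h\rangle=\|D'(h)\|^2\le\xi(\tau)\|h\|^2$. The step $u\mapsto u-\lambda_kD(u)$ multiplies $p$ by $1-\lambda_k/2$ and $\|h\|$ by at least $e^{-\gamma_k\xi(\tau)}$. It replaces $\tau$ by
$$\Phi_k(\tau)=\frac{(1+K\lambda_k)\tau}{1-\lambda_k\xi(\tau)}\ge(1+K\lambda_k)\tau .$$
Shrinking does not change $\tau$.

List the endpoints of the selected brackets as $j_1<j_2<\cdots$, call them *special*, and put $j_0=0$. *Phase $i$* is the interval $(j_i,j_{i+1}]$. The odd phases are the selected brackets.

In phase $i$, put $\tau_{j_{i+1}}=\tau_*$. Going backwards, use the intermediate value theorem to choose $\tau_k\in(0,\tau_{k+1}]$ with $\Phi_k(\tau_k)=\tau_{k+1}$. Let $\hat e_i$ be the normalization of $e_i+\tau_{j_i+1}e_i'$. Put $z_i=\hat e_i$ for even $i$, and $z_i=(a+\hat e_i)/\sqrt2$ for odd $i$.

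Start at $v_1=z_0$. At nonspecial indices use $d_k=D(u_k)$. At $k=j_i$ use
$$v_{k+1}=(\lambda_k-1)\|u_k\|z_i,\qquad d_k=(u_k-v_{k+1})/\lambda_k .$$
In phase $i$ we then have $u_k=p_ka+h_k$, where $p_k\ge\alpha_k$ and $h_k=\sigma_k(e_i+\tau_ke_i')$. The numbers $\sigma_k>0$ decrease strictly within each phase, so the points $u_k$ are distinct.

*Step 2: failure of convergence.* Consider an even phase that lies between two selected brackets of one window and ends at $k_n$. At its nonspecial indices,
$$\gamma_k\tau_k\le2\lambda_k\tau_k\le\tau_{k+1}-\tau_k .$$
If the phase meets $[k_j,k_{j+1})$ with $j<n$, the sum of $\gamma_k\tau_k$ over the intersection is therefore at most
$$\bar\Gamma_j\tau_{k_{j+1}}\le\bar\Gamma_j(1+K)^{-(n-j-1)}\tau_*\le\bar\Gamma_j\theta^{\,n-j-1}\tau_* .$$
So the sum of $\gamma_k\xi(\tau_k)$ over the nonspecial indices of the phase is at most $CG_n(\theta)$. Consequently
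$$\|h_{j_{i+1}}\|\ge\kappa_i\|u_{j_i}\|,\qquad\kappa_i=\exp\big(-\gamma_{j_i}-2\alpha((j_i,j_{i+1}])-CG_n(\theta)\big).$$

If phase $i$ is a selected bracket $J_n$, put $\kappa_i=e^{-\Gamma_n-2A_n}$. Then
$$\|h_{j_{i+1}}\|\ge\kappa_i\|u_{j_i}\|/\sqrt2,\qquad p_{j_{i+1}}\ge\kappa_i\big(\|u_{j_i}\|/\sqrt2+A_n\big),\tag{3.8}$$
and hence $\|u_{j_{i+1}}\|\ge\kappa_i(\|u_{j_i}\|+A_n/\sqrt2)$.

By (3.6), the product of the $\kappa_i$ within a window is bounded below. Thus the last special point of each window has norm at least $c\mu$, and $v_k\not\to0$. The same estimates give
$$\|h_l\|\ge c\|u_j\|\quad\text{for special }j<l\text{ in one window.}\tag{3.9}$$

*Step 3: separation of the special points.* We claim that
$$\|u_j-u_l\|\ge c(\|u_j\|+\|u_l\|)\quad\text{for all special }j<l.\tag{3.10}$$
By the triangle inequality, it suffices to prove $\|u_j\|\le C\|u_j-u_l\|$. Orthogonality gives $\|h_l\|\le\|u_j-u_l\|$, so (3.9) settles the case of one window.

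For different windows, note that $p_l\le q_l$ at the end of an even phase. At the end of an odd phase $i$, (3.8) gives $p_l\le q_l+\|u_{j_i}\|/\sqrt2\le q_l+C\|h_l\|$. By (3.7),
$$\|u_j\|\le\|u_j-u_l\|+C\|h_l\|+q_l\le C\|u_j-u_l\|+\tfrac12\|u_j\|.$$
This proves the claim.

*Step 4: the operators.* Put $D(0)=0$ and $\Omega=\{0\}\cup\{u_k:k\ge1\}$. The map $D$ is Lipschitz on $\Omega$. Within a phase, this holds because $(\sigma,b)\mapsto\sigma\xi(b/\sigma)$ has bounded gradient on the convex cone $0<b\le\tau_*\sigma$. Between phases, it follows from orthogonality and $\|D'(h)\|\le\|h\|$.

If $D(u_k)\to0$ along a sequence of indices, then these indices tend to infinity, $p_k\to0$ and $h_k\rightharpoonup0$. So $D$ is a cutting field. Let $D_1$ be its extension from Proposition 2.2.

For special $j$, put
$$E_j(u)=\frac12\Big(u-\frac{\|u\|}{\|u_j\|}(u_j-2d_j)\Big).$$
By Proposition 2.3, $E_j$ is $1$-Lipschitz and satisfies Definition 2.2(a). Also $E_j(u_j)=d_j$. For $j=j_i$ we have $|\langle u_j,z_i\rangle|\le\|u_j\|/\sqrt2$, so $\|d_j\|\ge\|u_j\|/3$. Since $\tau_j=\tau_*$, we also have $\|D_1(u_j)\|\ge c\|u_j\|$.

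By (3.10), there is a small $\varepsilon>0$ such that the balls with centres $u_j$ and radii $\varepsilon\|u_j\|$ are disjoint, and on each of them
$$\|E_j(u)\|\ge\|u\|/4,\qquad\|D_1(u)\|\ge c\|u\|.$$
Define
$$\chi_j(u)=\max\Big\{0,1-\frac{\|u-u_j\|}{\varepsilon\|u_j\|}\Big\},\qquad D_2=D_1+\sum_{j\text{ special}}\chi_j\,(E_j-D_1).$$
The summands are uniformly Lipschitz and have disjoint supports, so $D_2$ is Lipschitz. It satisfies Definition 2.2(a) by convexity. It satisfies (b) because $\langle D_2(u),u\rangle\ge\|D_1(u)\|^2/16$.

Thus $I-D_1$ and $I-D_2$ are Lipschitz demi-closed cutters whose only fixed point is $u=0$. Give weight one to the second at the special points, and to the first elsewhere. These weights are regular, since $\|D_2\|\le C\|D_1\|$ everywhere and $\|D_2\|\ge\|D_1\|/3$ at the special points. Algorithm 1 generates the trajectory of Step 1. □

## 4. Minimal norm solution to convex feasibility problems

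Let $F=\{x:f_i(x)\le0,\ i=1,\dots,m\}\ne\emptyset$, where the $f_i$ are convex and Lipschitz on bounded sets. With $T_i=P_{f_i}$, Algorithm 1 becomes the simultaneous subgradient projection method of [12, Algorithm 2]. This special structure permits no additional parameters.

**Corollary 4.1.** *If $2\le\dim\mathcal H<\infty$, the parameters are admissible for subgradient projections if and only if (W) holds. If $\dim\mathcal H=\infty$, they are admissible if and only if (W) and (R$_0$) hold.*

*Proof.* Every counterexample used for Theorem 3.2(a) and (b) consists of subgradient projections. The identity is $P_0$, and the operators in Case 1 are $P_{f_\pm}$ for $f_\pm(u)=\|u\|-\langle u,z_\pm\rangle$. □

For metric projections we can go further.

**Theorem 4.1.** *Suppose that $\sum\alpha_k=\infty$, and that there are indices $n_1<n_2<\cdots$ with*
$$\inf_i\gamma_{n_i}>0,\qquad(n_{i+1}-n_i)^2\,\alpha([n_i,n_{i+1}))\to0 .$$
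*Then the parameters are admissible for firmly nonexpansive operators, whatever the other values $\lambda_k\in[0,2]$ are.*

*Proof.* Put $\ell_i=n_{i+1}-n_i$ and $b_i=\alpha([n_i,n_{i+1}))$. With the weights frozen at $y_k$, the map $I-\lambda_k\sum_j\omega_j(y_k)(I-T_j)$ is nonexpansive. It moves $y_{n_i}$ by at most $2r_{n_i}$. Hence
$$\|y_{k+1}-y_{n_i}\|\le\|y_k-y_{n_i}\|+2r_{n_i}+2B\alpha_{k+1}.$$
Since $r$ is $1$-Lipschitz, $r_k\le2\ell_ir_{n_i}+2Bb_i$ on the block $[n_i,n_{i+1})$.

Fix $\eta>0$. If $i$ is large and this block contains an index with $r_k\ge\eta$, then $r_{n_i}\ge\eta/(4\ell_i)$. Therefore
$$b_i\le16\eta^{-2}\ell_i^2b_i\,r_{n_i}^2=o(1)\,\gamma_{n_i}r_{n_i}^2 .$$
Sum over such blocks meeting a window and apply Lemma 3.2(ii). This shows that $\{k:r_k\ge\eta\}$ is thin. Parts (iii) and (iv) of that lemma finish the proof. □

## 5. Examples: how many reflections are allowed?

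In this section $\delta_k=k/(k+1)$. We take $\lambda_k=1$ for $k\in\{n_1<n_2<\cdots\}$ and $\lambda_k=2$ otherwise, and put $\ell_i=n_{i+1}-n_i$.

**Proposition 5.1.** *Condition (W) holds if and only if $\ell_i=o(n_i)$. If $(\ell_i)$ is nondecreasing and $\dim\mathcal H=\infty$, the parameters are admissible*

(i) *for demi-closed cutters if and only if $\ell_i\le2$ for all $i$;*

(ii) *for Lipschitz demi-closed cutters if and only if $\ell_i=o(\log n_i)$.*

*Proof.* Here $\gamma(I)$ counts the indices $n_i$ in $I$, which gives the first assertion. Assume (W) from now on. If all $\ell_i\le2$, then $\Gamma_n\ge1$ eventually, and (R$_0$) follows from Lemma 3.1.

Otherwise $\ell_i\ge3$ eventually. Brackets with $\Gamma_n=0$ then occupy $\ell_i-2$ of the $\ell_i$ indices in each late block. Their union is not thin, so (R$_0$) fails.

For large $i$, the bracket $J_n$ ending at $k\in(n_i,n_{i+1})$ satisfies $A_n\asymp1/n_i$ and
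$$\theta^{\,k-n_i-1}\le G_n(\theta)\le\theta^{\,k-n_i-1}/(1-\theta).$$
If $\ell_i=o(\log n_i)$, then $G_n(\theta)/A_n\to\infty$ for every $\theta\in(0,1)$.

Suppose instead that $\ell_i\ge c\log n_i$ infinitely often, and take $\theta=e^{-3/c}$. For these $i$, consider the windows $[n_i,2n_i]$. By monotonicity of the gaps, the brackets in the second half of each block there satisfy $G_n(\theta)\le CA_n$. Hence (R$_\theta$) fails. Now apply Theorem 3.2. □

Theorem 4.1 covers $\ell_i=o(n_i^{1/3})$. The next result shows that $o$ cannot be replaced by $O$.

**Theorem 5.1.** *Let $\dim\mathcal H=\infty$ and $n_i=\lfloor i^\beta\rfloor$ with $\beta\ge1$. The parameters are admissible for metric projections if and only if $\beta<3/2$. For $\beta\ge3/2$, convergence fails for four closed affine subspaces and a suitable regular weight function.*

*Proof.* Since $\ell_i^3/n_i\asymp i^{2\beta-3}$, Theorem 4.1 applies when $\beta<3/2$. Let $\beta\ge3/2$.

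*The subspaces.* Take orthonormal vectors $e_0=a,g_0,e_1,g_1,\dots$ and put $\vartheta_j=\pi/(8\cdot4^j)$. In the variable $u$, let $L_\pm$ be the closed span of $g_0$ and the vectors
$$\cos\vartheta_j\,g_j\pm\sin\vartheta_j\,e_j\qquad(j\ge1).$$
Let $R_\pm$ be the reflections in $L_\pm$. Let $S_0$ swap $e_{2l}$ with $e_{2l+1}$, and let $S_1$ swap $e_{2l+1}$ with $e_{2l+2}$, for all $l\ge0$. Each fixes the orthogonal complement of the vectors it swaps.

Our subspaces are $L_+,L_-,\operatorname{Fix}S_0,\operatorname{Fix}S_1$. Their intersection is $\mathbb Rg_0$, so $x^*=-a$. The distance to either of the last two is at most $(\sum_j\langle u,e_j\rangle^2)^{1/2}$. Therefore
$$r(u)^2\le\operatorname{dist}(u,L_+)^2+\operatorname{dist}(u,L_-)^2.\tag{5.1}$$

Call a step with weights $(\frac12,\frac12,0,0)$ *averaged*. By (5.1), these weights satisfy the regularity inequality everywhere with $\rho=1/4$. An averaged step acts diagonally on our orthonormal system and multiplies $g_j$ by at least $1-2\vartheta_j^2$. When $\lambda_k=1$, it multiplies every $e_j$ by a number in $[0,1/2]$.

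For $V_k=kv_k$, the iteration reads
$$V_{k+1}=M_k(V_k+e_0),\tag{5.2}$$
where $M_k$ is the linear nonexpansive map applied at step $k$.

*The control.* The word $Q_j=(R_+R_-)^{4^j}$ rotates the plane of $g_l,e_l$ by $4^{j-l}\pi/2$ for $l\ge1$. Thus $Q_jg_j=e_j$, and $Q_j$ fixes $Z_j=\operatorname{span}\{e_0,\dots,e_{j-1}\}$ pointwise. Let $W_j$ be the alternating word of length $j$ in $S_0,S_1$ that carries $e_j$ successively to $e_{j-1},\dots,e_0$.

Let $j(i)$ be the largest integer $j$ with $8\cdot4^j\le\sqrt i$, so that $\vartheta_{j(i)}\asymp i^{-1/2}$. Fix a large $i_0$. Start with $V_1=g_0+\sigma g_{j(i_0)}$, where $\sigma>0$, and use averaged steps through index $n_{i_0}$.

For $i\ge i_0$, put $j=j(i)$ and $j'=j(i+1)$. In the block $(n_i,n_{i+1}]$, apply from right to left the letters of
$$Q_{j'}^{-1}W_{j'}^{-1}S_0^{2N}W_jQ_j.\tag{5.3}$$
Inverses are written by reversing the letters, and $N$ is maximal subject to the length being at most $\ell_i-1$. For large $i_0$ we have $N\ge\ell_i/5$. The remaining one or two steps of the block are averaged.

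*The trajectory.* We claim that
$$V_{n_i+1}=\sigma_ig_{j(i)}+z_i+z_i',\qquad\sigma_i>0,\quad z_i\in Z_{j(i)},\quad\|z_i\|+\|z_i'\|\le C\ell_i,\tag{5.4}$$
with $z_i,z_i'$ independent of $\sigma$. Such a decomposition holds at $i_0$.

If $j'=j$, the word (5.3) is the identity. Each copy of $e_0$ inserted by (5.2) during this word ends as $P^{-1}e_0$, where $P$ is the product of the letters already applied. After cancellation, $P$ is an initial part of $W_jQ_j$ in the order of application. Hence $P^{-1}e_0$ is one of $\pm e_0,e_1,\dots,e_{j-1},g_j$. It equals $g_j$ at least $N$ times. Including the averaged steps, we obtain
$$\sigma_{i+1}\ge(1-C/i)(\sigma_i+\ell_i/5),\qquad\|z_{i+1}\|\le\tfrac12(\|z_i\|+\ell_i),\qquad\|z_{i+1}'\|\le\|z_i'\|.$$

If $j'=j+1$, the word carries $g_j$ to $g_{j'}$. Put all other contributions into $z_{i+1}'$. Then
$$\sigma_{i+1}\ge(1-C/i)\sigma_i,\qquad z_{i+1}=0,\qquad\|z_{i+1}'\|\le\|z_i'\|+\|z_i\|+\ell_i .$$
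The indices $i$ of this second kind grow geometrically, and $\ell_i\asymp i^{\beta-1}$. This proves (5.4).

Summing the gains over the blocks from $i/2$ to $i$ gives $\sigma_i\ge c\,i\ell_i\ge c'n_i$ for large $i$. Hence $v_k\not\to0$.

*Regularity.* During the word (5.3), $V_k+e_0$ is the image $X$ of $\sigma_ig_j$ plus a remainder of norm at most $C\ell_i$. Let $\Delta$ be the distance from $X$ to the subspace being used. We claim that
$$\Delta\ge\sigma_i\sin\vartheta_{j'},\qquad r(X)\le4\Delta .$$
For a letter $S_0$ or $S_1$, this is clear from $\Delta=\sigma_i/\sqrt2$.

For a letter $R_\pm$, we have $X=\sigma_i(\cos\phi\,g_l+\sin\phi\,e_l)$, where $l\in\{j,j'\}$ and $\phi$ is an even multiple of $\vartheta_l$. The two numbers $|\sin(\phi\pm\vartheta_l)|$ are at least $\sin\vartheta_l$ and differ by at most $2\sin\vartheta_l$. Their ratio is thus at most $3$, and (5.1) gives the claim.

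Now $\sigma_i\sin\vartheta_{j'}/\ell_i\to\infty$. Moreover, each $\sigma_i$ is an affine function of $\sigma$ with positive slope. For $\sigma$ large, the remainder is therefore at most $\Delta/2$ at every letter of every block. The regularity inequality then holds with $\rho=1/81$.

The $g_0$-coordinates show that the points $u_k$ are distinct, so our choices define weights at these points. Use the averaged weights at all other points. □

## 6. Conclusion

We have characterized the parameters for which the method of Nimana and Artsawang always finds the minimal norm solution, for demi-closed cutters and subgradient projections in dimension at least two, and for Lipschitz demi-closed cutters in infinite dimension. When $\limsup\lambda_k<2$, all the criteria reduce to (W). Near Cimmino's value $\lambda_k=2$ they are strictly different.

For firmly nonexpansive operators and metric projections in infinite dimension, we have a sufficient condition with a sharp exponent, but no full characterization. Our counterexamples for Lipschitz cutters and for projections use specially constructed discontinuous weights. They do not decide whether a single Lipschitz cutter, or a particular rule such as weights proportional to the residuals, admits more parameters.

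## References

[1] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026).

[2] Boţ, R. I.; Csetnek, E. R.; Meier, D. Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. *Optim. Methods Softw.* **34** (2019), 489–514.

[3] Cegielski, A. *Iterative methods for fixed point problems in Hilbert spaces.* Springer, Heidelberg, 2012.

[4] Cheval, H.; Kohlenbach, U.; Leuştean, L. On modified Halpern and Tikhonov–Mann iterations. *J. Optim. Theory Appl.* **197** (2023), 233–251.

[5] Chidume, C. E.; Chidume, C. O. Iterative approximation of fixed points of nonexpansive mappings. *J. Math. Anal. Appl.* **318** (2006), 288–295.

[6] Cimmino, G. Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari. *La Ricerca Scientifica* **2** (1938), 326–333.

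[7] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[8] Hirstoaga, S. A. Iterative selection methods for common fixed point problems. *J. Math. Anal. Appl.* **324** (2006), 1020–1035.

[9] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **57** (2004), 35–61.

[10] Kopecká, E.; Müller, V. A product of three projections. *Studia Math.* **223** (2014), 175–186.

[11] Maingé, P. E. The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. *Comput. Math. Appl.* **59** (2010), 74–79.

[12] Nimana, N.; Artsawang, N. A strongly convergent simultaneous cutter method for finding the minimal norm solution to common fixed point problem. *Carpathian J. Math.* **40** (2024), 155–171.

[13] Saejung, S. Halpern's iteration in Banach spaces. *Nonlinear Anal.* **73** (2010), 3431–3439.

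[14] Suzuki, T. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proc. Amer. Math. Soc.* **135** (2007), 99–106.

[15] Suzuki, T. Reich's problem concerning Halpern's convergence. *Arch. Math.* **92** (2009), 602–613.

[16] Valentine, F. A. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.* **67** (1945), 83–93.

[17] Wittmann, R. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **58** (1992), 486–491.
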